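# The number of reweighting stages needed for variable selection in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many estimators for sparse regression solve a sequence of convex penalized least squares problems, updating the penalty after each fit. We study how many stages are needed in the worst case over well-conditioned fixed designs with Gaussian noise. There are at most $q$ nonzero coefficients, each at least $A\ge1$ times the threshold $\lambda=4\sigma\sqrt{\log p/n}$. We allow every sequence of convex penalties that treats the undetected variables symmetrically and admits them only at residual correlation at least $\lambda$. On a suitable nearly orthogonal design, every such sequence needs order $\log q/\log(2A)$ stages to find the relevant variables, and its error decays at most geometrically over these stages. For the reweighted lasso with prescribed penalty levels, $T$ stages require $A$ of order $q^{1/(2T)}$. With data-driven levels the same holds up to a factor $\sqrt{\log p}$. Once $A$ exceeds a constant, the order of the stage count and the exponent $1/(2T)$ match the known guarantee for multistage convex relaxation.

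**Keywords and phrases:** High-dimensional data, Adaptive weight, Multistage convex relaxation, Variable selection, Lower bound.

## 1. INTRODUCTION

Penalized least squares is a standard tool for finding a few relevant predictors among many. The lasso of Tibshirani [15] is convex, but it shrinks the coefficients that it selects. When predictors are correlated, this bias spreads to other coefficients and can hide relevant variables. Fan and Li [8] and C.-H. Zhang [19] removed the bias with nonconvex penalties, which select correctly under eigenvalue conditions alone; see also Loh and Wainwright [13].

Another remedy is to keep the penalty convex and update it. Zou [24] proposed the adaptive lasso, and Zou and Li [25] proposed the one-step local linear approximation. Bühlmann and Meier [3] and Candès, Wakin and Boyd [4] repeated the update several times. Chen and Yang [7] combined repeated updates with the Laplacian penalty of Huang et al. [11] in the algorithm AdaSLS. They argue that iteration repairs mistaken initial weights and makes the bias decay exponentially. However, their selection theorem requires coefficients of order $\sigma\sqrt{q\log p/n}$, where $q$ is the sparsity. At that strength a single thresholded lasso already succeeds.

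The available guarantees suggest a trade-off between signal strength and the number of stages. Fan, Xue and Zou [10] obtained the oracle estimator from two updates of the lasso, again with the factor $\sqrt q$ in the signal strength. T. Zhang [20, 21] removed this factor by using order $\log q$ stages. Fan et al. [9] reached the oracle estimation rate after order $\log\log p$ stages. These are all upper bounds. They leave open whether better weights, a graph penalty or better tuning could do the same in two or three stages.

In this paper we show that they cannot, within a class that contains the usual reweighting schemes. The class has two restrictions. Undetected variables are penalized symmetrically, and they enter only when their residual correlation exceeds the noise level. The treatment of detected variables is unrestricted and may even use the true coefficients. On one nearly orthogonal design, all these procedures need order $\log q$ stages when the coefficients are of order $\sigma\sqrt{\log p/n}$. For the reweighted lasso with prescribed levels of at least $4\sigma\sqrt{\log p/n}$, we determine the worst-case signal strength needed by $T$ stages. Up to constants, it is
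$$
q^{1/(2T)}\,\sigma\sqrt{\log p/n}.
$$

Section 2 defines the procedures, describes the designs and compares our results with earlier work. Section 3 states the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2. THE MULTISTAGE CONVEX ESTIMATORS

### 2.1 Model and method

Let
$$
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
$$
where $X$ is a fixed $n\times p$ matrix whose columns have norm $\sqrt n$. The support $S=\{j:\beta_j\ne0\}$ has at most $q$ elements. Write $c(b)=X^{\mathrm T}(y-Xb)/n$ for the residual correlations at $b$.

A *multistage sequence* consists of penalties $\Omega_t:\mathbb R^p\to(-\infty,\infty]$, levels $\lambda_t\in(0,\infty]$ and fits
$$
\hat\beta^{[t]}\in\arg\min_b\Big\{\frac1{2n}\|y-Xb\|_2^2+\Omega_t(b)\Big\},\qquad t=1,\dots,T, \tag{1}
$$
where each minimum is finite. We make no assumption on how $\Omega_t$ and $\lambda_t$ are computed. Define $F_0=\{1,\dots,p\}$ and
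$$
F_t=\{j\in F_{t-1}:\ \hat\beta^{[t]}_j=0,\ |c_j(\hat\beta^{[t]})|<\lambda_t\}.
$$
We call the variables in $F_t$ *fresh*. They have never been selected and have never shown a large residual correlation. If $S\cap F_T\neq\emptyset$, then thresholding, refitting or merging the $T$ fitted models cannot recover $S$.

Fix a base level $\lambda>0$. Our general class is defined by two conditions, imposed at every stage.

**Condition 1.** *The penalty $\Omega_t$ is convex and is invariant under permutations of the coordinates in $F_{t-1}$.*

**Condition 2.** *We have $\lambda_t\ge\lambda$, and every $j\in F_{t-1}$ with $\hat\beta^{[t]}_j\ne0$ satisfies $\operatorname{sign}(\hat\beta^{[t]}_j)\,c_j(\hat\beta^{[t]})\ge\lambda_t$.*

For a convex penalty, $c(\hat\beta^{[t]})$ is a subgradient of $\Omega_t$ at $\hat\beta^{[t]}$. Hence the inequality in Condition 2 holds whenever setting a fresh coordinate $b_j$ to zero lowers the penalty by at least $\lambda_t|b_j|$. This covers elastic net and sorted $l_1$ penalties with $l_1$ weights at least $\lambda$, together with arbitrary weights and Laplacian terms on the detected variables.

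The class also contains thresholding and greedy steps. Any vector that vanishes on $F_{t-1}$ is an admissible fit, because $\Omega_t$ may be the convex indicator of that vector. In particular, it contains the coordinate sweeps of AdaSLS with the Pearson graph, provided that the lasso level is at least $\lambda$ and all correlations are below the graph threshold.

We obtain sharper bounds for the reweighted lasso.

**Condition 3.** *We have $\lambda_t\ge\lambda$ and*
$$
\Omega_t(b)=\lambda_t\sum_{j\in F_{t-1}}|b_j|+G_t\big(b_{F_{t-1}^c}\big),
$$
*where $G_t$ is an arbitrary function.*

Condition 3 implies Condition 2. Started from the lasso, the adaptive lasso, its multistep version and the local linear approximations of the SCAD, MCP and log-sum penalties all have this form.

### 2.2 Construction of design matrix

Our designs are built from networks. Partition $\{1,\dots,q\}$ into groups. Group $u$ has size $m_u$ and a value $\theta_u$, and the groups are joined by an acyclic set of edges $v\to u$ with weights $W_{uv}$. For a vector $b$, let $\bar b_u$ be its mean over $u$. Define the *input* of $u$ by
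$$
x_u=\theta_u+\sum_vW_{uv}(\bar b_v-\theta_v). \tag{2}
$$
We specify a network by listing its inputs. Any affine function of earlier group means is allowed, provided that it equals $\theta_u$ when $\bar b_v=\theta_v$ for all $v$.

Put $\widetilde W_{ij}=W_{uv}/m_v$ for $i\in u$ and $j\in v$, and let $X_0=I-\widetilde W$. Let $D$ be the diagonal matrix of column norms of $X_0$. Its entries take a common value $D_u$ on each group. Given an $n\times q$ matrix $O$ with orthonormal columns, set
$$
X_1=\sqrt n\,OX_0D^{-1},\qquad \beta_j=\lambda D_u\theta_u\quad(j\in u). \tag{3}
$$

When the group sizes decrease quickly along the edges, $X_1$ is nearly orthogonal. Nevertheless, the shrinkage of a large group can cancel the whole signal of a smaller one. We arrange the groups in a tree, with one branch for each possible amount of shrinkage. Pairs of groups with nearly equal coefficients limit the effect of whatever the procedure does to the detected variables. As a result, each stage leaves an entire subtree fresh, one level further down.

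### 2.3 Comparison

The earlier negative results that we know of concern one penalized fit or specific two-step methods. Zhao and Yu [23] and Lee, Sun and Taylor [12] proved that irrepresentable conditions are essentially necessary for the lasso and related penalties. Van de Geer, Bühlmann and Zhou [16] compared the lasso with its adaptive and thresholded versions. Bellec [1], Celentano and Montanari [6], and Zhang, Wainwright and Jordan [22] gave lower bounds on the error of one penalized estimator. Our results differ in three ways:

- They allow a growing number of stages with adaptively chosen penalties. To our knowledge, no earlier lower bound shows that the stage counts in [9, 21] are necessary.
- They hold on designs whose condition number is arbitrarily close to one. In Theorem 1 the irrelevant predictors are even orthogonal to the relevant ones.
- For the reweighted lasso they give the exact exponent of $q$ for every number of stages.

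Two ideas are borrowed. Restricting how an algorithm discovers coordinates, and then building a chain that it must follow, is standard in optimization lower bounds [5, 14, 17]. Geometric weighting of layers, which makes an energy minimizer imitate a feedforward network, appears in Xie and Seung [18]. The additional difficulty here is that each stage minimizes over all coordinates at once, so it may cross an ordinary chain in one step.

## 3. THEORETICAL RESULTS

Throughout, $n\ge q\ge20$, $0<\delta<1$, $A\ge1$, $T\ge1$ and
$$
\lambda\ge4\sigma\sqrt{\log q/n}.
$$
A *$\delta$-block* is an $n\times q$ matrix $X_1$ whose columns have norm $\sqrt n$ and for which all eigenvalues of $X_1^{\mathrm T}X_1/n$ lie in $[1-\delta,1+\delta]$. A *completion* is a design $X=(X_1,X_2)$ with $X_1^{\mathrm T}X_2=0$. The coefficients of $X_2$ are zero, and $p$ may exceed $n$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Put $R=(CA/\delta)^7$ and suppose $R^T\le q$. Then there are a $\delta$-block and a vector $\beta$, with nonzero entries in $[A\lambda,2A\lambda]$, such that the following holds for every completion. With probability at least $1-1/q$, all multistage sequences satisfying Conditions 1 and 2 obey*
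$$
|S\cap F_t|\ge qR^{-t},\qquad \|\hat\beta^{[t]}-\beta\|_2^2\ge A^2\lambda^2qR^{-t},\qquad t=1,\dots,T. \tag{4}
$$
*Moreover, $X_{S^c}^{\mathrm T}X_S=0$.*

The design and the event do not depend on the procedure. Take $\lambda=4\sigma\sqrt{\log p/n}$ and fix $A$ and $\delta$. The first bound in (4) shows that selection needs order $\log q$ stages. The second shows that the oracle rate $\sigma^2q/n$ needs order $\min(\log\log p,\log q)$ stages.

When there are many orthogonal irrelevant predictors, Condition 2 follows from symmetry and sparsity of the fits. No assumption on tuning is then needed.

**Proposition 1.** *Consider a completion with $X_2^{\mathrm T}X_2=nI$ and $p\ge q^{20}$, and let $\lambda=4\sigma\sqrt{\log q/n}$. With probability at least $1-2e^{-\sqrt p/4}$, the following holds for all multistage sequences. Suppose each $\Omega_t$ is convex and invariant under permutations of the variables not selected before stage $t$. Suppose also that at most $\sqrt p$ variables are ever selected. Then Conditions 1 and 2 hold with $\lambda_t=\lambda$.*

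For the reweighted lasso, the exponent 7 can be replaced by 2.

**Theorem 2.** *There is a constant $C_\delta$, depending only on $\delta$, with the following property. Consider either of two cases:*

*(a) the levels $\lambda_1,\dots,\lambda_T\ge\lambda$ are prescribed in advance, and $R=C_\delta A^2$;*

*(b) the levels $\lambda_t\ge\lambda$ may depend on the data in any way, and $R=C_\delta A^2n\lambda^2/\sigma^2$.*

*Suppose $R^T\le q$. Then there are a $\delta$-block and a vector $\beta$, with nonzero entries in $[A\lambda,6A\lambda]$, such that the following holds for every completion. With probability at least $1-6/q$, all multistage sequences satisfying Condition 3 with such levels obey (4). In case (a) the block depends on the prescribed levels.*

The matching upper bound uses a restricted eigenvalue condition [2].

**Condition 4.** *There is $\kappa>0$ such that $\|Xv\|_2^2/n\ge\kappa\|v\|_2^2$ whenever $\|v_{I^c}\|_1\le2\|v_I\|_1$ for some set $I$ with $|I|\le2q$.*

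The next result is in substance due to T. Zhang [21]. We include a short proof so that both bounds are available in the same notation. Let $\hat\beta^o$ be the least squares estimator on $S$.

**Proposition 2.** *Suppose Condition 4 holds, $\lambda=4\sigma\sqrt{\log p/n}$, $A\ge6/\kappa$ and $\min_{j\in S}|\beta_j|\ge A\lambda$. Put $h=A\lambda/3$ and $\hat\beta^{[0]}=0$, and use*
$$
\Omega_t(b)=\lambda\sum_j 1\{|\hat\beta_j^{[t-1]}|\le h\}\,|b_j|.
$$
*With probability at least $1-1/p$,*
$$
\|\hat\beta^{[t]}-\hat\beta^o\|_2\le h\sqrt q\,\big(3/(\kappa A)\big)^{t}\qquad\text{for all }t\ge1.
$$
*On this event, if $(\kappa A/3)^{2T}>q$, then thresholding $\hat\beta^{[T]}$ at $h$ recovers $\operatorname{sign}(\beta)$, and $\hat\beta^{[T+1]}=\hat\beta^o$.*

To combine the bounds, let $n\ge p\ge q$, $\lambda=4\sigma\sqrt{\log p/n}$ and $A\ge12$. Consider all problems in which the eigenvalues of $X^{\mathrm T}X/n$ lie in $[1/2,3/2]$, $|S|\le q$ and $\min_{j\in S}|\beta_j|\ge A\lambda$. For a class of procedures, let $T^*$ be the least $T$ for which some member achieves $S\cap F_T=\emptyset$ with probability at least $1/2$ on every such problem.

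**Corollary 1.** *There is an absolute constant $C'$ such that, under Conditions 1 and 2,*
$$
\frac{\log q}{7\log(C'A)}<T^*\le1+\frac{\log q}{2\log(A/6)}.
$$
*Under Condition 3, with levels prescribed independently of $X$ and $y$,*
$$
\frac{\log q}{2\log(C'A)}<T^*\le1+\frac{\log q}{2\log(A/6)}.
$$

Thus one, two and three stages of the reweighted lasso need signals of order $q^{1/2}\lambda$, $q^{1/4}\lambda$ and $q^{1/6}\lambda$, respectively. No choice of weights or Laplacian penalty on the detected variables improves these orders.

## 4. SUMMARY

We have shown that repeated updating of a convex penalty is necessary in the worst case, even on nearly orthogonal designs. Under Conditions 1 and 2, order $\log q$ stages are necessary and sufficient when the signals are a large constant multiple of $\sigma\sqrt{\log p/n}$. For the reweighted lasso with prescribed levels, stopping after $T$ stages costs a factor of order $q^{1/(2T)}$ in signal strength.

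The bounds concern specially constructed designs, and typical designs may need fewer stages. They do not cover dense initial estimators, such as ordinary least squares, or penalties that use the design to distinguish among fresh variables. For general convex penalties we determine the order of $T^*$, but the exponent of $q$ at fixed $T$ is only shown to lie between $1/(7T)$ and $1/(2T)$.

## APPENDIX

### Preliminaries

For a network as in Section 2.2, define
$$
\ell_i(v)=\sum_u\frac{m_u}{m_v}|W_{uv}|^i,\qquad i=1,2.
$$
Our networks will satisfy
$$
\text{each group has at most four incoming edges},\qquad \ell_1(v)\le\frac1{100},\qquad \ell_2(v)\le\frac{\delta^2}{100}. \tag{5}
$$
A network with fewer than $q$ coordinates is padded with isolated groups of value zero.

**Lemma 1.** *Under (5), we have $1\le D_u\le1+1/(100m_u)$, and $X_1$ in (3) is a $\delta$-block.*

*Proof.* There are no loops, so $D_u^2=1+\ell_2(u)/m_u$. By the Cauchy–Schwarz inequality,
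$$
\|\widetilde Wb\|_2^2=\sum_um_u\Big(\sum_vW_{uv}\bar b_v\Big)^2\le4\sum_v\ell_2(v)m_v\bar b_v^2\le\frac{\delta^2}{25}\|b\|_2^2.
$$
The eigenvalues of $X_1^{\mathrm T}X_1/n$ therefore lie between $(1-\delta/5)^2/(1+\delta^2/100)\ge1-\delta$ and $(1+\delta/5)^2\le1+\delta$. □

Put $z=O^{\mathrm T}\epsilon/(\sqrt n\lambda)$. Its entries are independent $N(0,\nu^2)$, where $\nu=\sigma/(\sqrt n\lambda)$ satisfies $e^{-1/(8\nu^2)}\le q^{-2}$. Hence, with probability at least $1-1/q$,
$$
\max_j|z_j|\le1/2. \tag{6}
$$
We work on this event in Lemma 2 and in the proofs of both theorems.

Fix a stage $t$. If $\lambda_t=\infty$, then $F_t=F_{t-1}$, and the induction steps below are trivial. Otherwise put $\omega=\lambda_t/\lambda\ge1$ and, for $j\le q$,
$$
b_j=\frac{\hat\beta^{[t]}_j}{\lambda D_{jj}},\qquad g_j=\frac{D_{jj}\,c_j(\hat\beta^{[t]})}{\lambda}.
$$
Let $\theta$ be the vector equal to $\theta_u$ on group $u$. Since $X_1^{\mathrm T}X_2=0$, we have $g=X_0^{\mathrm T}r$, where $r=z+X_0(\theta-b)$. For $j\in u$ this reads
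$$
r_j=x_u+z_j-b_j,\qquad g_j=r_j-f_u,\qquad f_u=\sum_{u'}\frac{m_{u'}}{m_u}W_{u'u}\,\bar r_{u'}. \tag{7}
$$
In particular,
$$
b_j+g_j=x_u+z_j-f_u. \tag{8}
$$
We call $f_u$ the *feedback* on $u$.

For $j\in F_{t-1}$, Condition 2 and $D_u\ge1$ give $b_jg_j\ge\omega|b_j|$. Together with (6) and (8), this yields
$$
b_j\neq0\quad\Longrightarrow\quad \operatorname{sign}(b_j)\,x_u\ge|b_j|+\omega-\tfrac12-|f_u|. \tag{9}
$$

**Lemma 2.** *Assume (5), (6) and Condition 2. Let $\mathcal U\subset F_{t-1}$ be a union of groups with no edge leaving it. Let $x_u^0$ be the input (2) computed after setting $b$ to zero on $\mathcal U$. If $|x_u^0|\le0.4\,\omega$ for all groups $u$ in $\mathcal U$, then $\mathcal U\subset F_t$.*

*Proof.* Let $b_{\mathcal U}$ agree with $b$ on $\mathcal U$ and vanish elsewhere. Let $r^0,f^0,g^0$ be the quantities in (7) at $b-b_{\mathcal U}$. On $\mathcal U$ we have $|r_j^0|\le0.9\omega$. No edge leaves $\mathcal U$, so $|f_u^0|\le0.009\omega$ and $|g_j^0|\le0.91\omega$ there. Since $g=g^0-X_0^{\mathrm T}X_0b_{\mathcal U}$,
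$$
\omega\|b_{\mathcal U}\|_1\le b_{\mathcal U}^{\mathrm T}g=b_{\mathcal U}^{\mathrm T}g^0-\|X_0b_{\mathcal U}\|_2^2\le0.91\,\omega\|b_{\mathcal U}\|_1.
$$
Thus $b_{\mathcal U}=0$ and $g=g^0$. For $j\in\mathcal U$ it follows that $|c_j(\hat\beta^{[t]})|\le\lambda|g_j|<\lambda_t$. □

Finally, suppose the convex penalty $\Omega_t$ is invariant under exchanging coordinates $i$ and $j$. Apply the subgradient inequality at $\hat\beta^{[t]}$ to the vector obtained by this exchange. It gives
$$
\big(\hat\beta^{[t]}_i-\hat\beta^{[t]}_j\big)\big(c_i(\hat\beta^{[t]})-c_j(\hat\beta^{[t]})\big)\ge0. \tag{10}
$$

### Proof of Theorem 1

All constants in $O(\cdot)$ are absolute. Let $K=\lceil C_0A/\delta\rceil$, where $C_0$ is a large absolute constant. Choose $C$ so that $R\ge6K^7$, and put $M=\lfloor q/(6K^{7T})\rfloor\ge1$.

*Step 1: the network.* Take a rooted tree of depth $T$. The children of each internal node are indexed by
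$$
\tau\in\mathcal T=\{1+i/(48A):\ i=0,1,\dots,\lfloor768A^2\rfloor\}.
$$
A node at depth $d$ has two groups $P,Q$ of size $MK^{7(T-d)}$. If $d<T$, it also has a group $N$ of size $MK^{7(T-d)-2}$. The values are
$$
\theta_P=\theta_N=A,\qquad \theta_Q=A+\tfrac14.
$$
The groups $P,Q$ of the root have no incoming edges. For an internal node, and for the groups $P',Q'$ of its child $\tau$, the inputs are
$$
x_N=4A(\bar b_Q-\bar b_P),\qquad x_{P'}=x_N-\tau(x_N-\bar b_N),\qquad x_{Q'}=x_{P'}+\tfrac14. \tag{11}
$$
Each input equals the value of its group when $b=\theta$, as (2) requires. At every node, $x_Q-x_P=1/4$.

The edges leaving a group are as follows.

| Edges | Number | Weight | Size ratio |
|---|---|---|---|
| from $P$ or $Q$ to $N$ | $1$ | $O(A)$ | $K^{-2}$ |
| from $P$ or $Q$ to the children | $O(A^2)$ | $O(A^2)$ | $K^{-7}$ |
| from $N$ to the children | $O(A^2)$ | $O(A)$ | $K^{-5}$ |

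Thus $\ell_1$ and $\ell_2$ are $O(A^2/K^2)$, and (5) holds for large $C_0$. The outgoing weights of $P$ and $Q$ have equal absolute values, so $D_P=D_Q$.

For large $C_0$ we also have $|\mathcal T|\le K^7/2$, so the network has at most $6MK^{7T}\le q$ coordinates. By Lemma 1, their coefficients lie in $[A\lambda,2A\lambda]$. All other columns of $X$ are orthogonal to these columns.

We prove the following claim: *if the subtree of an internal node lies in $F_{t-1}$, then the subtree of one of its children lies in $F_t$.*

*Step 2: the feedback is small.* Let $\Phi$ be the maximum of $|f_u|$ over the groups of the given subtree. Consider any internal node of this subtree, and let $i\in Q$ and $j\in P$. By (10) and $D_P=D_Q$, we have $(b_i-b_j)(g_i-g_j)\ge0$. Therefore (8) gives
$$
|b_i-b_j|\le|(b_i+g_i)-(b_j+g_j)|\le\tfrac54+2\Phi.
$$
Averaging over $i$ and $j$,
$$
|x_N|\le A(5+8\Phi). \tag{12}
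$$
This bound holds whatever the fitted values outside the subtree are.

On the subtree $b_jg_j\ge0$, so (8) bounds both $|b_j|$ and $|g_j|$ by $|x_u|+\frac12+\Phi$. Also $\bar r_u=\bar g_u+f_u$. Hence $\bar b_N$ and $\bar r_N$ are $O(A(1+\Phi))$. By (11), $\bar r_{P'}$ and $\bar r_{Q'}$ are $O(A^2(1+\Phi))$ for every child.

Every edge that starts in the subtree ends in a group whose mean residual has just been bounded. Substituting in (7),
$$
\Phi\le O\Big(\frac{A^2}{K^2}+\frac{A^6}{K^7}+\frac{A^5}{K^5}\Big)(1+\Phi)\le\frac{1+\Phi}{9}
$$
for large $C_0$. Thus $\Phi\le1/8$, and (12) gives $|x_N|\le6A$.

*Step 3: one child has a small input.* Consider the top node of the subtree. If $b$ vanishes on $N$, then the child $\tau=1$ has $x_{P'}=0$.

Otherwise, (9) shows that every nonzero $b_j$ in $N$ has the sign of $x_N$ and satisfies $|b_j|\le|x_N|-3/8$. Hence $x_N-\bar b_N$ has the sign of $x_N$, and its absolute value lies in $[3/8,|x_N|]$. It follows that
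$$
\tau^*=\frac{x_N}{x_N-\bar b_N}\in[1,16A].
$$
Choose $\tau\in\mathcal T$ within $1/(48A)$ of $\tau^*$. Then
$$
|x_{P'}|=|\tau^*-\tau|\,|x_N-\bar b_N|\le\tfrac18.
$$

In both cases, let $\mathcal U$ be the subtree of the chosen child. Its inputs $x_u^0$ belong to $\{x_{P'},\,x_{P'}+\frac14,\,0,\,\frac14\}$, so they are at most $3/8$ in absolute value. Lemma 2 proves the claim.

*Step 4: conclusion.* The whole tree lies in $F_0$. By induction, some node at depth $t$ lies in $F_t$. Its groups $P$ and $Q$ contain
$$
2MK^{7(T-t)}\ge\frac{q}{6K^{7t}}\ge qR^{-t}
$$
relevant variables. Each has a coefficient of at least $A\lambda$ and is estimated by zero. This proves (4). □

### Proof of Proposition 1

For $j>q$ we have $c_j(b)=\xi_j-b_j$, where the $\xi_j=X_j^{\mathrm T}\epsilon/n$ are independent $N(0,\sigma^2/n)$. The standard normal tail at $x$ is at least $e^{-x^2/2}/\{\sqrt{2\pi}(x+1/x)\}$. For $q\ge20$ this gives $P(\xi_j\ge\lambda)\ge q^{-9}$.

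The number of $j>q$ with $\xi_j\ge\lambda$ is therefore binomial with mean at least $(p-q)q^{-9}\ge2\sqrt p$. By the Chernoff bound, it exceeds $\sqrt p$ with probability at least $1-e^{-\sqrt p/4}$. The same holds for the number of $j>q$ with $\xi_j\le-\lambda$.

On these two events there are variables $j_+$ and $j_-$ that are never selected and have $\xi_{j_+}\ge\lambda$ and $\xi_{j_-}\le-\lambda$. If $i\in F_{t-1}$ and $\hat\beta_i^{[t]}>0$, then (10) with $j=j_+$ gives $c_i(\hat\beta^{[t]})\ge\lambda$. Negative coefficients are handled with $j_-$. This proves Condition 2. Condition 1 holds because fresh variables have never been selected. □

### Proof of Theorem 2

Constants in $O(\cdot)$ now depend only on $\delta$. Put $B=A$ in case (a) and $B=A/\nu\ge A$ in case (b), so that $R=C_\delta B^2$.

Let $\rho=1/\lceil2000/\delta^2\rceil$. Let $K$ be the least multiple of $1/\rho$ with $K\ge C_1B^2$, where $C_1$ is large and depends only on $\delta$. Choose $C_\delta$ so that $R\ge10K$, and put $M=\lfloor q/(10K^T)\rfloor\ge1$.

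Case (b) uses three more constants. Let $\gamma\in[1,2]$ solve $\gamma=1+\frac{13}{8}\rho\gamma^2$, and put $\alpha=(\gamma-1)/\gamma\le1/2$. Let $\mu$ be the fixed point on $[0,\infty)$ of the contraction $\mu\mapsto E(\alpha\mu+z_1)_+$. Then $\mu\ge\nu/\sqrt{2\pi}$.

*Step 1: the network.* Take a rooted tree of depth $T$. A node at depth $d$ has four groups $P,Q,U,V$ of size $MK^{T-d}$. Their values and inputs are
$$
(A,\ A+\tfrac14,\ A,\ 5A)\qquad\text{and}\qquad(x,\ x+\tfrac14,\ x,\ 5x).
$$
Here $x$ is the input of the node, and $x=A$ at the root. Define
$$
\Delta=(\bar b_V-5\bar b_U)/4.
$$
In case (b), an internal node also has a group $J$ of size $\rho MK^{T-d}$, with value $0$ and input $\gamma\Delta$. For an internal node put
$$
H=\Delta\,\lambda/\lambda_{d+1}\ \text{ in case (a)},\qquad H=\bar b_J/\mu\ \text{ in case (b)}.
$$
Each internal node has 803 children. Their inputs are
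$$
x'=\bar b_U-\tau\Delta,\qquad\tau\in\{0,\tfrac1{50},\tfrac2{50},\dots,16\}, \tag{13}
$$
and
$$
x'=4A(\bar b_Q-\bar b_P)\pm AH. \tag{14}
$$
When $b=\theta$ we have $\Delta=H=0$ and $x'=A$, as (2) requires.

Each group has at most four incoming edges. Edges to children have weights $O(B)$ and size ratios $O(1/K)$. They contribute $O(B/K)$ to $\ell_1$ and $O(B^2/K)$ to $\ell_2$. An edge to $J$ contributes at most $7\rho$ to either sum. Thus (5) holds for large $C_1$. The network has at most $10MK^T\le q$ coordinates, and its nonzero coefficients lie in $[A\lambda,6A\lambda]$.

Besides (6), we require for all groups $u$, all groups of type $J$ and both signs that
$$
|\bar z_u|\le\frac1{2\sqrt{m_u}},\qquad\Big|\frac1{m_J}\sum_{j\in J}(\alpha\mu\pm z_j)_+-\mu\Big|\le\frac1{2\sqrt{m_J}}. \tag{15}
$$
The second average is an $m_J^{-1/2}$-Lipschitz function of $z$ with mean $\mu$. By Gaussian concentration and a union bound, (6) and (15) hold together with probability at least $1-6/q$.

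Suppose the subtree of a node at depth $t-1<T$ lies in $F_{t-1}$. We will find a child with $|x'|\le\omega/20$.

*Step 2: the feedback is small.* Write $\operatorname{soft}(a,w)=\operatorname{sign}(a)(|a|-w)_+$. On the subtree, Condition 3 and (8) give
$$
b_j=\operatorname{soft}(x_u+z_j-f_u,\ \omega D_u),\qquad|g_j|\le\omega D_u\le1.01\omega. \tag{16}
$$
Let $\Phi$ be the maximum of $|f_u|$ over the subtree. By (5) and (7), $\Phi\le(1.01\omega+\Phi)/100$. Consequently, throughout the subtree,
$$
|f_u|\le0.02\omega,\qquad|\bar r_u|\le1.03\omega,\qquad|b_j-x_u|\le1.6\omega. \tag{17}
$$
From now on, $x$ and the named groups refer to the top node of the subtree.

*Step 3: the case $|x|\le2\omega$.* If $b$ vanishes on $U$, take $\tau=0$ in (13).

Otherwise $x\ne0$ by (9). Suppose $x>0$; the other sign is symmetric. By (9) and (17),
$$
0\le\bar b_U\le x-0.4\omega,\qquad\bar b_V\ge5x-1.6\omega.
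$$
Hence $\Delta\ge0.1\omega$, while (17) gives $\Delta\le2.4\omega$. Thus $\bar b_U/\Delta\in[0,16]$, and one of the children in (13) has $|x'|\le2.4\omega/50\le\omega/20$.

*Step 4: the case $|x|>2\omega$.* Suppose first that $x>2\omega$. By (16) and (17), every coordinate in $P,Q,U,V$ is positive and has $g_j=\omega D_u$. Put
$$
\eta=\omega\big(B/K+K^{-1/2}\big).
$$
All groups of this node have size at least $\rho K$. So $\bar z_u$ and $\omega(D_u-1)$ are $O(\eta)$, by (15) and Lemma 1. By (17), the feedback from the children is also $O(\eta)$.

The only other feedback is from $J$ in case (b). It equals $-\frac54\rho\gamma\bar r_J$ on $U$ and $\frac14\rho\gamma\bar r_J$ on $V$. Averaging (8), we obtain
$$
\bar b_Q-\bar b_P=\tfrac14+O(\eta),\qquad\Delta=\omega-\tfrac{13}8\rho\gamma\,\bar r_J+O(\eta), \tag{18}
$$
where the term containing $\bar r_J$ is absent in case (a).

In case (a), the node has depth $t-1$, so $H=\Delta/\omega=1+O(\eta)$.

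In case (b), we use $x_J=\gamma\Delta$ and $\bar r_J=x_J-\bar b_J+O(\eta)$. With the equation defining $\gamma$, (18) becomes
$$
x_J=\gamma\omega-(\gamma-1)(x_J-\bar b_J)+O(\eta).
$$
Equivalently, $x_J=\omega+\alpha\bar b_J+O(\eta)$. Soft thresholding is 1-Lipschitz in each argument, so (16) gives, for $j\in J$,
$$
b_j=\operatorname{soft}(\omega+\alpha\bar b_J+z_j,\ \omega)+O(\eta).
$$
By (6), $\operatorname{soft}(\omega+\alpha\mu+z_j,\omega)=(\alpha\mu+z_j)_+$. Averaging over $J$ and using (15),
$$
|\bar b_J-\mu|\le\alpha|\bar b_J-\mu|+O(\eta).
$$
Hence $\bar b_J=\mu+O(\eta)$, whatever the level $\omega$ is, and $H=1+O(\eta/\nu)$.

In both cases, the child in (14) with the minus sign has
$$
|x'|=O(B\eta)=\omega\cdot O\big(B^2/K+B/\sqrt K\big)\le\omega/20
$$
for large $C_1$.

If $x<-2\omega$, all coordinates in $P,Q,U,V$ are negative. The first relation in (18) is unchanged. The same calculation, using the other sign in (15), gives $H=-1+O(B\eta/A)$. We then take the child with the plus sign.

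*Step 5: conclusion.* In the subtree of the chosen child, the inputs $x_u^0$ belong to $\{x',\,x'+\frac14,\,5x',\,0,\,\frac14\}$. They are at most $0.3\omega$ in absolute value, so this subtree lies in $F_t$ by Lemma 2.

By induction, some node at depth $t$ lies in $F_t$ for every $t\le T$. It contains $4MK^{T-t}\ge q/(5K^t)\ge qR^{-t}$ relevant variables, which proves (4). □

### Proof of Proposition 2

We have $c_j(\hat\beta^o)=0$ for $j\in S$. For $j\notin S$, $c_j(\hat\beta^o)$ is centered Gaussian with variance at most $\sigma^2/n$. For $j\in S$, $\hat\beta_j^o-\beta_j$ is centered Gaussian with variance at most $\sigma^2/(n\kappa)$. Thus, with probability at least $1-1/p$,
$$
\|c(\hat\beta^o)\|_\infty\le\lambda/2,\qquad\|\hat\beta^o-\beta\|_\infty\le\lambda/(2\sqrt\kappa)\le h,
$$
where we used $\kappa\le1$. On this event, $\hat\beta^o$ has the correct signs and $|\hat\beta^o_j|\ge2h$ on $S$.

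Let $E_t$ be the symmetric difference of $S$ and $\{j:|\hat\beta_j^{[t-1]}|>h\}$. Then $|E_1|\le q$. Suppose $|E_t|\le q$, and put $v=\hat\beta^{[t]}-\hat\beta^o$. The Karush–Kuhn–Tucker conditions give
$$
\frac{\|Xv\|_2^2}{n}=v^{\mathrm T}\big\{c(\hat\beta^o)-c(\hat\beta^{[t]})\big\}\le\lambda\|v_{E_t}\|_1-\frac\lambda2\|v_{(S\cup E_t)^c}\|_1.
$$
Condition 4 therefore applies with $I=S\cup E_t$, and it yields $\|v\|_2\le\lambda\sqrt{|E_t|}/\kappa$. Every $j\in E_{t+1}$ has $|v_j|\ge h$, so
$$
|E_{t+1}|\le\big(3/(\kappa A)\big)^2|E_t|.
$$
Induction gives the error bound.

If $(\kappa A/3)^{2T}>q$, then $\|\hat\beta^{[T]}-\hat\beta^o\|_\infty<h$. Thresholding at $h$ then recovers the signs. Also $E_{T+1}=\emptyset$, and hence $\hat\beta^{[T+1]}=\hat\beta^o$. □

### Proof of Corollary 1

Apply Theorem 1 or Theorem 2(a) with $\delta=1/2$ and a completion satisfying $X_2^{\mathrm T}X_2=nI$. The resulting problem belongs to the stated class. Since $1-6/q>1/2$, we must have $R^{T^*}>q$, which gives the lower bounds.

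The procedure in Proposition 2 satisfies Conditions 1–3 with $\lambda_t=\lambda$, and Condition 4 holds with $\kappa=1/2$. This gives the upper bounds. □
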